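# On the Minimax Efficiency of Local Polynomial Regression at Low and High Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of a regression function, or of its $\nu$th derivative, at an interior point, under squared error and a bound on the Taylor remainder. Risks are asymptotic in the sample size $n$, and lower bounds for nonlinear estimators assume normal errors. Fan, Gasser, Gijbels, Brockmann and Engel (1997) showed that local linear regression is at least 89.4% efficient among all estimators. Their bounds for fits of order $p$ drift apart as $p$ grows. We raise 89.4% to 96% in every dimension, and to 97% for the local quadratic estimator of a univariate first derivative.

In one dimension we also give a closed formula for the minimax risk, valid up to an absolute factor for all $p\ge1$ and $0\le\nu\le p$. Now let $p\to\infty$ after $n\to\infty$. If $\nu/p\to0$, the formula is exact and a fit with an explicit rational weight is 100% efficient among all estimators. If $\nu/p\to\alpha<1$, we find the exact linear minimax constant. For fixed $\nu$ and odd $p-\nu$, the efficiency of the Epanechnikov weight tends to $(2/\pi)^{\nu+1/2}$.

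**Key words.** Butterworth polynomial, derivative estimation, least favourable prior, local polynomials, minimax efficiency.

**Abbreviated title.** Efficiency of local polynomials.

**AMS subject classification.** Primary 62G08. Secondary 62C20, 41A44.

## 1 Introduction

Minimax theory measures how much could be gained by replacing a familiar smoother with any other procedure. Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X\in\mathbb R^d$ has density $f_X$. Put
$$m(x)=\mathbb E(Y|X=x),\qquad \sigma^2(x)=\mathrm{Var}(Y|X=x).$$
We estimate $m$ or a derivative at the origin. Risk means mean squared error conditional on the design. The efficiency of an estimator is the square root of the ratio of the minimax risk to its maximum risk.

Fan (1993) proved that the univariate local linear fit is asymptotically the best linear smoother and is at least 89.4% efficient among all estimators. Fan, Gasser, Gijbels, Brockmann and Engel (1997), cited below as FGGBE, extended this to all $d$. For the Epanechnikov fit of order $p$ in one dimension, they obtained the efficiency bound $0.894\,\theta_{\nu,p}$. Here $\theta_{\nu,p}^2$ is the ratio of their lower and upper bounds on the linear minimax risk.

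The two factors have different origins. The number 0.894 comes from the hardest one-dimensional subproblem and the bound 1.25 for the Ibragimov–Khasminskii constant. See Ibragimov and Khasminskii (1984), Donoho, Liu and MacGibbon (1990) and Donoho and Liu (1991). Sacks and Strawderman (1982) showed that nonlinear estimators do gain something in problems of this kind. Recently Young (2026) bounded the ratio of risks over Hölder classes of smoothness at most two. His factor is 1.69 in general and 1.37 for univariate smoothness two, and it tends to one as $d\to\infty$. His argument also uses a line segment.

The factor $\theta_{\nu,p}$ can be removed by using the kernels of Sacks and Ylvisaker (1978). See Donoho (1994), and Armstrong and Kolesár (2020), who compute efficiencies at low orders. These kernels are defined by nonlinear equations, and we know of no formula for their risk at general order.

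This paper improves both factors. A two-dimensional subproblem reduces the ratio 1.25 to less than 1.085 for the two fits that FGGBE show to be linear minimax. For general orders we evaluate the minimax risk in closed form, up to a factor that is bounded and tends to one as $\nu/p\to0$.

Section 2 introduces a weight function suited to all orders. Section 3 states the efficiency results, first in one dimension and then for local linear fitting in any dimension. Proofs are in the Appendix.

## 2 A weighting scheme for all orders in one dimension

The following is assumed throughout.

**Condition A.** The functions $\sigma$ and $f_X$ are continuous and positive at $0$.

For lower bounds over all estimators we add:

**Condition N.** The law of $Y$ given $X$ is normal.

These lower bounds remain true if the maximum risk is also taken over a family of error laws containing the normal one.

Let $d=1$, $p\ge1$, $0\le\nu\le p$ and $k=p+1$. With $L=C/k!$, the class of regression functions is
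$$\mathcal C_k=\Big\{m:\Big|m(z)-\sum_{j=0}^p\frac{m^{(j)}(0)}{j!}z^j\Big|\le L|z|^k\Big\}.$$
Write
$$r=\frac{2(k-\nu)}{2k+1},\qquad s=1-r=\frac{2\nu+1}{2k+1},\qquad \epsilon_n^2=\frac{\sigma^2(0)}{nf_X(0)},\qquad \Delta_n=\nu!^2L^{2s}\epsilon_n^{2r}.$$
Let $\mathcal P$ be the real polynomials of degree at most $p$, and let $[P]_\nu$ be the coefficient of $t^\nu$ in $P$.

Fix $\delta>0$ such that $f_X$ and $\sigma^{\pm1}$ are bounded on $[-\delta,\delta]$. The fit of order $p$ with weight $w\ge0$ and bandwidth $h$ estimates $m^{(\nu)}(0)$ by $\nu![\hat P]_\nu$, where $\hat P\in\mathcal P$ minimizes
$$\sum_{|X_i|\le\delta}\{Y_i-P(X_i)\}^2w(X_i/h).$$
Its equivalent kernel is the function $K=Qw$, $Q\in\mathcal P$, such that $\int PK=[P]_\nu$ for all $P\in\mathcal P$. Put $D=\int|t^kK|$ and $V=\int K^2$. The following calculation is standard.

**Lemma 1.** *Let $(1+|t|^{2p+1})w(t)$ be bounded and integrable, with $\int w>0$. If $h=h_0(\epsilon_n/L)^{2/(2k+1)}$, the maximum risk of the fit over $\mathcal C_k$ is*
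$$\{h_0^{2(k-\nu)}D^2+h_0^{-2\nu-1}V\}\,\Delta_n\{1+o_P(1)\}.\tag{2.1}$$
*The minimum over $h_0$ of the first factor is $r^{-r}s^{-s}D^{2s}V^r$.*

We propose the choice
$$w_{\nu,p}(t)=\frac1{(1+t^{2k})(1+r^2t^2/16)},\qquad h_n=\Big(\frac{r\epsilon_n^2}{4\pi L^2}\Big)^{1/(2k+1)},\tag{2.2}$$
and denote the resulting estimator by $\tilde m_\nu$. The factor $(1+t^{2k})^{-1}$ is the squared gain of the filter of Butterworth (1930). Distant observations receive very small weights, but they help to determine the high coefficients of the polynomial. This lowers the variance of the low coefficients.

## 3 Minimax efficiency

### 3.1 Estimating $m^{(\nu)}$ in one dimension

Let $R$ and $R_{\rm lin}$ be the minimax risks over $\mathcal C_k$ among all estimators and among linear estimators. For $P\in\mathcal P$ put $P^\circ=\mathrm{sgn}(P)(|P|-|t|^k)_+$. With $\|\cdot\|$ the $L_2$ norm, define
$$J(P)=\frac{[P]_\nu^2}{\|P^\circ\|^{2r}},\qquad \rho_{\nu,p}=r^rs^s\sup_{P\ne0}J(P).\tag{3.1}$$
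Our starting point is known in substance from Sacks and Ylvisaker (1978) and Donoho and Liu (1991). We prove it in the form needed here.

**Proposition 1.** *We have $R_{\rm lin}=\rho_{\nu,p}\Delta_n\{1+o_P(1)\}$. Under Condition N, $R\ge\pi^{-2s}\rho_{\nu,p}\Delta_n\{1+o_P(1)\}$.*

The task is thus to evaluate $\rho_{\nu,p}$. Put $\gamma=\pi/(2k)$ and
$$\kappa_\nu=\frac{\prod_{j=1}^\nu\cot^2(j\gamma)}{\pi\sin\{(2\nu+1)\gamma\}},\qquad \beta_{\nu,p}=r^{-s}\kappa_\nu.\tag{3.2}$$
The number $(\pi\kappa_\nu)^{1/2}$ is the sharp constant found by Kalyabin (2004) for a Kolmogorov inequality on the half-line. See also Lunev and Oridoroga (2009).

**Theorem 1.** *For all $p\ge1$ and $0\le\nu\le p$,*
$$6^{-s}\beta_{\nu,p}\le\rho_{\nu,p}\le31^s\beta_{\nu,p},$$
*and the maximum risk of $\tilde m_\nu$ is at most $31^s\beta_{\nu,p}\Delta_n\{1+o_P(1)\}$. Under Condition N,*
$$R\ge60^{-s}\beta_{\nu,p}\Delta_n\{1+o_P(1)\},$$
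*so that $\tilde m_\nu$ has asymptotic efficiency at least $44^{-s}$ among all estimators.*

In all limits in $p$, the limit in $n$ is taken first. If $\nu/p\to0$, then $s\to0$. In that case $\beta_{\nu,p}$ is the exact minimax constant among all estimators, and $\tilde m_\nu$ is fully efficient. For linear estimators the exact constant can be found more generally.

**Theorem 2.** *If $p\to\infty$ and $\nu/p\to\alpha\in[0,1)$, then*
$$\frac{\rho_{\nu,p}}{\beta_{\nu,p}}\to\Big\{\frac\pi2\,\alpha(1-\alpha)\tan\frac{\pi\alpha}2\Big\}^{\alpha}\exp\Big\{-2\int_0^\alpha\log\sin\frac{\pi x}2\,dx\Big\},$$
*where the limit is $1$ for $\alpha=0$.*

Now let $p-\nu$ be odd, and consider the Epanechnikov weight with the best $h_0$ in (2.1). This is the estimator of FGGBE, and its asymptotic maximum risk is their upper bound $B_{\nu,p}$. Put $e_{\nu,p}=(\rho_{\nu,p}\Delta_n/B_{\nu,p})^{1/2}$, which does not depend on $n$. By Proposition 1, this is its efficiency among linear estimators. Under Condition N, its efficiency among all estimators lies asymptotically between $\pi^{-s}e_{\nu,p}$ and $e_{\nu,p}$.

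**Theorem 3.** *For odd $p-\nu$, with an absolute constant in the $O$-term,*
$$e_{\nu,p}=k^{O(s)}\Big(\frac2\pi\Big)^{\nu+1/2}\prod_{j=1}^\nu\chi(j/k),\qquad \chi(x)=\frac{(\pi x/2)\cot(\pi x/2)}{\sqrt{1-x^2}}\le1.$$
*Hence $e_{\nu,p}\to(2/\pi)^{\nu+1/2}$ for fixed $\nu$ as $p\to\infty$, and $e_{\nu,p}\to0$ whenever $\nu\to\infty$.*

For fixed $\nu$, the factor $\theta_{\nu,p}$ tends to $2^{-\nu-1/2}$, as shown in A.5. So neither of the FGGBE bounds on $R_{\rm lin}$ is sharp at high orders. For $\nu=0$, their efficiency guarantee tends to 63.2%, the true efficiency of their estimator tends to 79.8%, and that of $\tilde m_0$ tends to 100%.

### 3.2 Local linear fitting in any dimension

Let $C$ be a positive definite $d\times d$ matrix and
$$\mathcal C_{2,d}=\{m:|m(z)-m(0)-\nabla m(0)^Tz|\le\tfrac12z^TCz\}.$$
Let $S_d$ be the area of the unit sphere in $\mathbb R^d$, and put
$$\lambda_n=\frac12\Big\{\frac{2(d+2)(d+4)|C|^{1/2}\epsilon_n^2}{S_d}\Big\}^{2/(d+4)},\qquad r_d=\frac d{d+4}\lambda_n^2.\tag{3.3}$$
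By Theorem 6 of FGGBE, the local linear fit with weight $\{1-z^TCz/(2\lambda_n)\}_+$ has maximum risk $r_d\{1+o_P(1)\}$, and this is the linear minimax risk. Their lower bound for all estimators is $0.894^2r_d\approx0.8\,r_d$.

**Theorem 4.** *Assume Conditions A and N.*

*(i) The minimax risk for $m(0)$ over $\mathcal C_{2,d}$ is at least $c_dr_d\{1+o_P(1)\}$, where*
$$c_1=0.923,\qquad c_2=0.928,\qquad c_3=0.942,\qquad c_d=0.952\quad(d\ge4).$$
*Thus the local linear fit has asymptotic efficiency at least 96% among all estimators for every $d$, and at least 97% for $d\ge3$.*

*(ii) For $d=1$, $p=2$ and $\nu=1$, we have $R\ge0.942\,B_{1,2}\{1+o_P(1)\}$. Thus the local quadratic Epanechnikov estimator of $m'(0)$ has asymptotic efficiency at least 97%.*

For $d\le4$, the prior in the proof combines a curvature of random sign with a nearly normal perturbation of the level on a wider window. The second component hides much of the information about the first, and the posterior still factorizes. The construction is related to the hardest rectangles of Donoho, Liu and MacGibbon (1990). For $d\ge5$ the classical two-point prior suffices.

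**Remark.** We do not determine the exact value of $R$ at any fixed order. For small $p$ outside Theorem 4, the constants of Theorem 1 do not improve the known inequality $R\ge0.8R_{\rm lin}$.

## Appendix — Proofs of the results

### A.1 Proofs of Lemma 1 and Proposition 1

**Proof of Lemma 1.** For bounded integrable $\phi$, dominated convergence and Chebyshev's inequality give
$$(nh)^{-1}\sum_{|X_i|\le\delta}\phi(X_i/h)\to f_X(0)\int\phi\quad\text{in probability}.\tag{A.1}$$
The same holds with factors $\sigma^{\pm2}(X_i)$ on the left and $\sigma^{\pm2}(0)$ on the right, and in $d$ dimensions with $nh^d$. Hence the estimator is $\sum_{|X_i|\le\delta}W_iY_i$, where
$$W_i=\frac{\nu!\,(Q_nw)(X_i/h)}{nh^{\nu+1}f_X(0)}$$
and the coefficients of $Q_n\in\mathcal P$ converge in probability to those of $Q$.

The fit reproduces $\mathcal P$, and the remainders at the design points can have any signs. Its maximum bias is therefore exactly $L\sum|W_i||X_i|^k$. Its variance is $\sum W_i^2\sigma^2(X_i)$. Applying (A.1) to both gives (2.1). The minimization is elementary. $\square$

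**Lemma 2.** *Assume Condition N, and let $\Theta\subset\mathbb R^q$ be convex with $0\in\Theta$. Suppose that for $\eta\in\Theta$ the function $\sum_j\eta_jm_{n,j}$ lies in the class and has target value $l_n\,\ell^T\eta$. Suppose also that*
$$\Sigma_n=\Big(\sum_im_{n,j}(X_i)m_{n,j'}(X_i)/\sigma^2(X_i)\Big)_{j,j'}\to\Sigma>0\quad\text{in probability}.$$
*Then the minimax risk is at least $l_n^2\{1+o_P(1)\}$ times the minimax risk for $\ell^T\eta$, $\eta\in\Theta$, based on one $N(\eta,\Sigma^{-1})$ observation.*

*Proof.* Given the design, an $N(\eta,\Sigma_n^{-1})$ statistic is sufficient. Fix $c>1$. With probability tending to one, $\Sigma_n\le c^2\Sigma$. The statistic can then be simulated from an $N(\eta,c^{-2}\Sigma^{-1})$ observation. Restrict $\eta$ to $\Theta/c\subset\Theta$, rescale, and let $c\downarrow1$. $\square$

**Proof of Proposition 1.** For $P\ne0$, the function $P^\circ$ is nonzero, continuous and compactly supported. It has the same derivatives as $P$ at $0$ up to order $p$, and $|P-P^\circ|\le|t|^k$. The dilation $P\mapsto a^kP(\cdot/a)$ multiplies $[P]_\nu$ by $a^{k-\nu}$ and $\|P^\circ\|^2$ by $a^{2k+1}$. It therefore preserves $J$, and lets $\tau=\|P^\circ\|$ take any positive value.

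Let $h=(\epsilon_n/L)^{2/(2k+1)}$. The functions $\eta Lh^kP^\circ(z/h)$, $|\eta|\le1$, lie in $\mathcal C_k$. By (A.1), the information for $\eta$ tends to $\tau^2$. In the limit, the linear minimax risk for $\eta$ is $1/(1+\tau^2)$, whatever the error law. By the van Trees inequality with the prior $\cos^2(\pi\eta/2)$ (Gill and Levit, 1995), the minimax risk under normality is at least $1/(\pi^2+\tau^2)$. Since
$$\sup_\tau\frac{\tau^{2r}}{b+\tau^2}=r^rs^sb^{-s},$$
both lower bounds follow.

For the upper bound, let $P_*$ minimize the coercive differentiable function $\frac12\|P^\circ\|^2-[P]_\nu$. The first-order condition says that $K=P_*^\circ$ satisfies $\int PK=[P]_\nu$ on $\mathcal P$. Thus $K$ is the equivalent kernel of the weight $(1-|t|^k/|P_*|)_+$. Taking $P=P_*$ gives $[P_*]_\nu=V+D$. Stationarity under dilation gives $V=r[P_*]_\nu$. Hence
$$r^{-r}s^{-s}D^{2s}V^r=r^rs^sJ(P_*)\le\rho_{\nu,p},$$
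and Lemma 1 finishes the proof. $\square$

### A.2 Equivalent kernels for rational weights

The next lemma rests on the classical reproducing kernel of a de Branges space (de Branges, 1968).

**Lemma 3.** *Let $G(z)=\sum_{l=0}^Ng_l(-iz)^l$ have all $g_l>0$ and no zeros in the closed upper half-plane. Put $g_l=0$ for other $l$. For $\nu<N$, let $G_\nu$ be the part of $G$ of degree at most $\nu$, and let*
$$Q(t)=\frac{\mathrm{Im}\{\overline{G(t)}G_\nu(t)\}}{\pi t^{\nu+1}}.$$
*Then $Q$ is a polynomial of degree less than $N$, and $\int PQ/|G|^2=[P]_\nu$ for every polynomial $P$ of degree less than $N$. Moreover,*
$$\int\frac{Q^2}{|G|^2}=\frac1\pi\sum_{j=0}^\nu(-1)^jg_{\nu-j}\,g_{\nu+1+j}.\tag{A.2}$$
*Define $\Gamma=t^{-\nu-1}G_\nu$ for $|t|>g_\nu/g_{\nu+1}$, and $\Gamma=t^{-\nu-1}(G_\nu-G)$ otherwise. If $(g_l)$ is log-concave, then*
$$\frac Q{|G|^2}=\frac1\pi\,\mathrm{Im}\frac\Gamma G,\qquad |\Gamma(t)|\le\sqrt2\min(g_{\nu+1},\,g_\nu/|t|).\tag{A.3}$$

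*Proof.* For real $t$ we have $\overline{G(t)}=G(-t)$. For $\mathrm{Im}\,z>0$,
$$P(z)=\int\frac{G(-t)G(z)-G(t)G(-z)}{2\pi i(t-z)}\,\frac{P(t)}{G(t)G(-t)}\,dt.$$
Indeed, the first term gives $P(z)$ on closing the contour above, and the second gives zero on closing it below. Both sides are polynomials in $z$. Comparing coefficients of $z^\nu$ gives the reproducing property. Taking $P=Q$ and computing $[Q]_\nu$ gives (A.2).

The identity in (A.3) holds because $\mathrm{Im}(\overline GG)=0$. By log-concavity, the terms $g_l|t|^l$ decrease for $l\ge\nu$ when $|t|\le g_\nu/g_{\nu+1}$. Otherwise they increase for $l\le\nu+1$. The real and imaginary parts of $\Gamma$ are therefore alternating sums with monotone terms. Each is bounded by its largest term. $\square$

The Butterworth polynomial is
$$E(z)=\prod_{l=1}^k(1-i\zeta_lz)=\sum_{l=0}^ka_l(-iz)^l,\qquad \zeta_l=e^{i(2l-k-1)\gamma}.$$
Its zeros lie on the lower unit semicircle, and $E(z)E(-z)=1+z^{2k}$. The $q$-binomial theorem gives
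$$a_0=1,\qquad a_{l+1}\sin\{(l+1)\gamma\}=a_l\cos(l\gamma).\tag{A.4}$$
Thus $a_0,\dots,a_k$ are positive and log-concave. With $\Pi=\prod_{j\le\nu}\cot(j\gamma)$,
$$a_\nu\cos(\nu\gamma)=a_{\nu+1}\sin\{(\nu+1)\gamma\}=\Pi.\tag{A.5}$$

For $G=E$, the right side of (A.2) equals $\kappa_\nu$. This is Kalyabin's formula in another form, and here is a short derivation. Put
$$T_j=a_{\nu-j}a_{\nu+1+j}\sin\{(\nu+1+j)\gamma\}\cos\{(\nu-j)\gamma\}.$$
By (A.4), $T_j+T_{j+1}=a_{\nu-j}a_{\nu+1+j}\sin\{(2\nu+1)\gamma\}$. The sum telescopes, with $T_0=\Pi^2$ and $T_{\nu+1}=0$.

### A.3 Proof of Theorem 1

Put $x=(2\nu+1)/(2k)$ and $\phi=\pi x/2$.

#### A.3.1 Upper bound

Let $c=4/r$ and $G=(1-iz/c)E$. Then $w_{\nu,p}=|G|^{-2}$ and $g_l=a_l+a_{l-1}/c$. On substituting in (A.2), the terms in $1/c$ telescope. The right side becomes
$$\kappa^+=\kappa_\nu+\frac{a_\nu^2}{\pi c}+\frac{\kappa_{\nu-1}}{c^2},\qquad \kappa_{-1}=0.$$
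This is the squared norm of $P\mapsto[P]_\nu$ on the polynomials of degree at most $k$ in $L_2(w_{\nu,p})$. The squared norm on the subspace $\mathcal P$ is $\int K^2/w_{\nu,p}$, where $K$ is the equivalent kernel of $\tilde m_\nu$. It is therefore at most $\kappa^+$.

By the Cauchy–Schwarz inequality, $D^2\le\pi c\int t^{2k}(1+t^2/c^2)K^2$. Hence
$$V+\frac{D^2}{\pi c}\le\int\frac{K^2}{w_{\nu,p}}\le\kappa^+.$$
The bandwidth (2.2) has $h_0^{2k+1}=1/(\pi c)$. So the first factor in (2.1) is at most $(\pi c)^s\kappa^+$.

It remains to bound $\kappa^+$. First,
$$\frac{a_\nu^2}{\pi\kappa_\nu}=\frac{\sin2\phi}{\cos^2(\nu\gamma)}\le2\tan\phi.$$
Next, $\tan u/u$ increases on $(0,\pi/2)$ and $\sin u/u$ decreases on $(0,\pi)$. For $\nu\ge1$ this gives
$$\frac{\kappa_{\nu-1}}{\kappa_\nu}=\tan^2(\nu\gamma)\frac{\sin\{(2\nu+1)\gamma\}}{\sin\{(2\nu-1)\gamma\}}\le\frac{4\nu^2}{4\nu^2-1}\tan^2\phi\le\frac43\tan^2\phi.$$
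Thus $\kappa^+\le\kappa_\nu\exp(2c^{-1}\tan\phi)$. The partial fraction series of the tangent gives
$$\tan\phi\le\frac\pi2\,\frac x{1-x^2}\le\frac\pi2\,\frac{2k(2\nu+1)}{4k(k-\nu)-1}\le\frac{4\pi}7\,\frac sr\le1.8\,\frac sr.$$
Therefore $(\pi c)^s\kappa^+\le(4\pi e^{0.9})^s\beta_{\nu,p}\le31^s\beta_{\nu,p}$. By Proposition 1, this also bounds $\rho_{\nu,p}$.

#### A.3.2 Lower bound

Now take $G=E$ in Lemma 3, and put $K=Q/(1+t^{2k})$ and $V=\int K^2$. By the Cauchy–Schwarz inequality, $K$ minimizes $\int K^2(1+t^{2k})$ subject to $\int PK=[P]_\nu$ on $\mathcal P$. The minimum is $\kappa_\nu$. Comparison with $a^{\nu+1}K(at)$ shows that
$$a^{2\nu+1}V+a^{2\nu+1-2k}(\kappa_\nu-V)$$
is smallest at $a=1$. Hence $V=(1-x)\kappa_\nu\le r\kappa_\nu$.

Since $|t|^k/|E|\le\min(1,|t|)$, formulas (A.3) and (A.5) give
$$|t^kK|\le\frac{\sqrt2}\pi\min(a_\nu,a_{\nu+1})\le\frac2\pi\Pi=:M.$$
We have $\sin\pi x\le4x(1-x)$, and
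$$\frac{x(1-x)}{rs}\le\frac{(2k-1)(2k+1)^2}{(2k)^3}\le\frac{75}{64}.$$
It follows that $M^2=(4/\pi)\kappa_\nu\sin\pi x\le6rs\kappa_\nu$.

Let $P=Q/M$. Since $|Q|-|K|=t^{2k}|K|\le M|t|^k$, we have $|P^\circ|\le|K|/M$. Also $[Q]_\nu=\kappa_\nu$. By (3.1),
$$\rho_{\nu,p}\ge r^rs^s\kappa_\nu^2M^{-2s}V^{-r}\ge\kappa_\nu(s\kappa_\nu/M^2)^s\ge6^{-s}\beta_{\nu,p}.$$
The remaining claims follow from Proposition 1, since $6\pi^2<60$ and $60\cdot31<44^2$. $\square$

### A.4 Proof of Theorem 2

The case $\alpha=0$ is contained in Theorem 1. For $\alpha>0$ put
$$y=\tan\frac{\pi\alpha}2,\qquad \omega(t)=\frac y{\pi(t^2+y^2)},\qquad \log\Omega=\int_{-1}^1\omega\log\frac{2\omega}{1-\alpha}.$$
Note that $\int_{-1}^1\omega=1-\alpha$. We shall prove
$$a_\nu^{-2}\sup_PJ(P)\to\Omega.\tag{A.6}$$
This suffices. Indeed, $\beta_{\nu,p}/a_\nu^2\to(1-\alpha)^{-\alpha}/(2\pi y)$ by (3.2) and (A.5). The substitution $t=y\cot(\pi x/2)$ gives
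$$\Omega=\frac14\Big\{\frac2{\pi y(1-\alpha)}\Big\}^{1-\alpha}\exp\Big\{-2\int_0^\alpha\log\sin\frac{\pi x}2\,dx\Big\}.$$
Inserting these in (3.1) gives the stated limit.

#### A.4.1 Weak limits

Let $\mathcal H$ be the space of functions $F$ such that $F(z)/(1-iz)$ is in the Hardy space $H^2$ of the upper half-plane. It is a closed subspace of $L_2\{dt/(1+t^2)\}$. A bounded sequence in $\mathcal H$ that tends to zero pointwise in the half-plane tends to zero weakly.

On the real line let $U_k=(-i)^\nu|E|/E$, so that $|U_k|=1$. Its square $(-1)^\nu E(-z)/E(z)$ is a Blaschke product. A fixed fraction of its $k$ zeros lie in a fixed compact subset of the upper half-plane, so it tends to zero locally uniformly there. Consequently
$$U_k^{2j}\to0\ \text{ weakly, for each integer }j\ne0.\tag{A.7}$$

For $P_k\in\mathcal P$ put $F_k=(-i)^\nu P_k/E\in\mathcal H$. On the line, $F_k=\phi_kU_k$, where $\phi_k=P_k/|E|$ is real. We claim that
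$$F_k\to F\text{ weakly}\quad\Longrightarrow\quad[P_k]_\nu/a_\nu\to2\,\mathrm{Re}\,F(iy).\tag{A.8}$$

To see this, apply Lemma 3 to $G=(1-iz)E$. Its coefficients $g_l=a_l+a_{l-1}$ are log-concave. By (A.4), $g_{\nu+j}/g_\nu\to y^{-j}$ for fixed $j$, and $g_\nu/a_\nu\to1+y$. For $|t|\ne y$, log-concavity dominates the series defining $\Gamma$ by a geometric series. Summing the limiting series gives
$$\frac{\Gamma(t)}{(-i)^\nu g_\nu}\to\frac1{t-iy}.$$
By the bound in (A.3), the convergence also holds in $L_2(dt)$. Hence
$$\frac{[P_k]_\nu}{g_\nu}\to\frac1\pi\,\mathrm{Im}\int\frac{F(t)\,dt}{(1-it)(t-iy)}=\frac{2\,\mathrm{Re}\,F(iy)}{1+y},$$
which proves (A.8).

#### A.4.2 Upper bound

By dilation it is enough to consider $P_k$ with $\|P_k^\circ\|=1$. Then
$$|\phi_k|\le|P_k^\circ|/|E|+\min(1,|t|^k).\tag{A.9}$$
So $F_k$ is bounded in $\mathcal H$, and we may pass to a subsequence with weak limit $F$.

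On $[-1,1]$, (A.9) gives $\limsup\int\phi_k^2\le1$. On the same interval,
$$\int\phi_k\mathrm{Re}(U_k\overline F)\to\int|F|^2,\qquad\int\{\mathrm{Re}(U_k\overline F)\}^2\to\frac12\int|F|^2,$$
the second by (A.7). The Cauchy–Schwarz inequality yields $\int_{-1}^14|F|^2\le2$.

For $|t|>1$, fix a real number $\vartheta$ and write $e^{-i\vartheta}U_k=e^{i\vartheta_k}$. Let
$$\Phi_N(u)=1+2\sum_{j=1}^{N-1}(1-j/N)\cos ju\ge0$$
be the Fejér kernel. Then
$$\phi_k\cos\vartheta_k\,\Phi_N(2\vartheta_k)\le|\phi_k|\,\Phi_N(2\vartheta_k).\tag{A.10}$$
The product $\cos\vartheta_k\,\Phi_N(2\vartheta_k)$ equals $(2-1/N)\cos\vartheta_k$ plus a combination of the terms $\cos\{(2j+1)\vartheta_k\}$, $j\ge1$. For such $j$, the function $\phi_kU_k^{2j+1}=F_kU_k^{2j}$ is bounded in $\mathcal H$ and tends to zero pointwise in the half-plane. It therefore tends to zero weakly.

Take weak limits in (A.10) on compact subsets of $\{|t|>1\}$, using (A.7) and (A.9) on the right. This gives $(2-1/N)\mathrm{Re}(e^{-i\vartheta}F)\le1$ almost everywhere. Letting $N\to\infty$ and $\vartheta$ range over the rationals, we get $2|F|\le1$ almost everywhere on $|t|>1$.

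The Poisson inequality for $\log|F|$, followed by Jensen's inequality, now gives
$$\log4|F(iy)|^2\le\int_{-1}^1\omega\log4|F|^2\le\log\Omega.$$
With (A.8), this proves the upper half of (A.6).

#### A.4.3 Lower bound

Let $W=2\omega/(1-\alpha)$ on $[-1,1]$ and $W=1$ elsewhere. By the Stone–Weierstrass theorem there is a rational function $W_0$ with the following properties:

- its only poles are at $\pm i/2$;
- it is positive on $\mathbb R\cup\{\infty\}$, and $\sup W_0/W<1$;
- $\int\omega\log W_0$ is as close to $\log\Omega$ as we wish.

Multiply $W_0$ by $1-\{t^2/(t^2+1/4)\}^N$. For large $N$ this changes the integral arbitrarily little. Factor the product as $4|F|^2$, where $F$ is rational, has its only pole at $-i/2$, has no zeros in the closed upper half-plane, and satisfies $F(\infty)=0$ and $F(iy)>0$. By the Poisson formula, $4F(iy)^2$ is arbitrarily close to $\Omega$.

Near $-i/2$,
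$$|E(z)|^2=|1+z^{2k}|\,|E(z)/E(-z)|\to0$$
uniformly. So the principal part of $EF$ at $-i/2$ tends to zero uniformly on $\mathbb R$. Subtracting it from $EF$ leaves a polynomial $S_k$ of degree at most $p$. Let $P_k=2\,\mathrm{Re}(i^\nu S_k)$ on $\mathbb R$. Uniformly on the line,
$$F_k=F+U_k^2\overline F+o(1),\qquad \phi_k=2\,\mathrm{Re}(F\overline{U_k})+o(1).$$
By (A.7) and (A.8), $[P_k]_\nu/a_\nu\to2F(iy)$.

For large $k$, the supremum of $|\phi_k|$ over $|t|\ge1$ is bounded away from one. Hence $P_k^\circ$ vanishes for $|t|\ge1+O(1/k)$, and $|E|$ is bounded on the remaining interval. By (A.7),
$$\limsup\|P_k^\circ\|^2\le2\int_{-1}^1|F|^2\le1.$$
Thus $\liminf J(P_k)/a_\nu^2\ge4F(iy)^2$, which completes the proof of (A.6). $\square$

### A.5 Proof of Theorem 3

Let $K$ be the equivalent kernel of the Epanechnikov weight. On $[-1,1]$ it is an even or odd polynomial of degree at most $k$, and $K(\pm1)=0$. By Lemma 1,
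$$B_{\nu,p}/\Delta_n=r^{-r}s^{-s}(D^2/V)^s\,V.$$

Clearly $D^2\le2V$. For a lower bound on $D$, integrate over $[-1,1]$ by parts and use the moment conditions:
$$\int K'^2=-[K'']_\nu,\qquad \int tK'K''=-\int K(K''+tK''')=(\nu+1)\int K'^2.$$
Hence $2K'(1)^2=\int(tK'^2)'=(2\nu+3)\int K'^2$. Wirtinger's inequality then gives $|K'(1)|\ge\sqrt V$.

Expansion in Legendre polynomials gives $\sup|K|\le2k\sqrt V$, so Markov's inequality gives $\sup|K''|\le2k^5\sqrt V$. Thus $|K(1-u)|\ge u\sqrt V/2$ for $0\le u\le1/(2k^5)$, and $D\ge\sqrt V/(32k^{10})$. It follows that $B_{\nu,p}/\Delta_n=k^{O(s)}V$. By Theorem 1, $\rho_{\nu,p}=k^{O(s)}\kappa_\nu$.

The variance formula of Gasser, Müller and Mammitzsch (1985), which is (2.12) in FGGBE, can be written as
$$V=\frac{(k+\nu+1)(k-\nu)^2}{(2\nu+1)(2k+1)}\,\frac{(k+\nu)!}{\nu!^2(k-\nu)!}\,b_{k+\nu}b_{k-\nu},\qquad b_N=2^{-N}\binom N{N/2}.$$
We use three facts.

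- By Stirling's formula, $b_N=\{2/(\pi N)\}^{1/2}e^{O(1/N)}$, and $1/(k-\nu)=O(s)$.
- We have $(k+\nu)!/(k-\nu)!=k(k-\nu)^{-1}\prod_{j=1}^\nu(k^2-j^2)$.
- The ratios $(k\pm\nu)/k$, $(k+\nu+1)/k$, $(2k+1)/(2k)$ and $\sin\{(2\nu+1)\gamma\}/\{(2\nu+1)\gamma\}$ are all $k^{O(s)}$. Their logarithms are $O(s)$ for $s\le1/2$ and $O(\log k)$ otherwise.

These give
$$V=k^{O(s)}\frac k{\pi(2\nu+1)}\prod_{j=1}^\nu\frac{k^2-j^2}{j^2},\qquad \kappa_\nu=k^{O(s)}\frac{2k}{\pi^2(2\nu+1)}\prod_{j=1}^\nu\cot^2(j\gamma).$$
Dividing gives the formula for $e_{\nu,p}$. The bound $\chi\le1$ follows from $(u\cot u)^2\le\cos u$ on $(0,\pi/2)$ and $\cos(\pi x/2)\le1-x^2$. The two limits follow because $s\log k=(2\nu+1)\,O(k^{-1}\log k)$. $\square$

For fixed $\nu$, (2.12) of FGGBE also gives $|\int t^kK|=2^{-k}k^{O(1)}$, while $D=k^{O(1)}$ by the above. So $\theta_{\nu,p}=(|\int t^kK|/D)^s\to2^{-\nu-1/2}$, as stated in Section 3.1.

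### A.6 Proof of Theorem 4

#### A.6.1 A common limit problem

Let $\mu$ be the measure on $[0,\infty)$ with $\mu([0,u])=(d+2)(d+4)u^{d/2}/(2d)$. Then
$$\int(x-u)_+\,d\mu=\frac{d+4}d\,x^{d/2+1},\qquad\int(x-u)_+^2\,d\mu=\frac4d\,x^{d/2+2}.\tag{A.11}$$
Consider piecewise linear, compactly supported functions $\varphi$ with
$$|\varphi(u)-\varphi(0)|\le u.\tag{A.12}$$

For (i), take $m(z)=\lambda_n\varphi\{z^TCz/(2\lambda_n)\}$, with $\lambda_n$ as in (3.3). For (ii), take
$$m(z)=\lambda_nz\,\varphi\{Lz^2/\lambda_n\},\qquad \lambda_n^{7/2}=\tfrac{35}4\,\epsilon_n^2L^{3/2},$$
and use the measure $\mu$ with $d=3$.

In both cases $m$ lies in the class and the target is $\lambda_n\varphi(0)$. By (A.1), the information inner products converge to those of $L_2(\mu)$. In case (ii), the Epanechnikov kernel has $D=3/7$ and $V=15/7$, so Lemma 1 gives $B_{1,2}=\frac37\lambda_n^2$.

In the limit experiment one observes a Gaussian process $Z(g)$, $g\in L_2(\mu)$, with mean $\langle\varphi,g\rangle$ and covariance $\langle g,g'\rangle$. Inner products and norms now refer to $\mu$. The set (A.12) is convex and contains zero. By Lemma 2, it suffices to find a finite-dimensional prior on this set whose Bayes risk for $\varphi(0)$ is at least $c_d\,d/(d+4)$.

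#### A.6.2 Estimating a sign

For a standard normal variable $N$, put $\psi(x)=\mathbb E\,\mathrm{sech}^2(x+\sqrt xN)$. This is the Bayes risk for a uniform random sign observed in normal noise of variance $1/x$. A change of measure gives $\psi(x)=e^{-x/2}\,\mathbb E\,\mathrm{sech}(\sqrt xN)$. For $a\ge0$, the Cauchy–Schwarz inequality yields
$$\psi(x)\ge e^{-x/2}\frac{(\mathbb Ee^{-aN^2/2})^2}{\mathbb E\{e^{-aN^2}\cosh(\sqrt xN)\}}=\frac{\sqrt{1+2a}}{1+a}\exp\Big(-\frac{1+a}{1+2a}\,x\Big).\tag{A.13}$$

Let $d\ge5$, and here put $r=4/(d+4)$. The prior $\varphi=\pm(u_0-u)_+$ has Bayes risk $u_0^2\psi(x)$, where $x=(4/d)u_0^{d/2+2}$. Choose $a=r$, and choose $u_0$ so that $x=r(1+2r)/(1+r)$. The Bayes risk divided by $d/(d+4)$ is then at least
$$\frac{e^{-r}(1+2r)^{r+1/2}}{(1+r)^{1+r}(1-r)^{1-r}}.$$
The logarithmic derivative of this expression is $\log\{1-2r^2/(1+r)\}<0$. Its value at $r=4/9$ exceeds $0.952$. This settles $d\ge5$.

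#### A.6.3 The two-dimensional prior

For $u_0,A>0$ define
$$g_1(u)=(u_0-u)_+,\qquad g_2(u)=\min\{1,(u_0+A-u)_+/A\}.$$
Let $S$ be a uniform random sign. Independently, let $\xi\sim N(0,v)$ with $v=A^2/9$. Put $\varphi=Sg_1+\xi g_2$ and
$$I=\|g_2\|^2+\frac1v,\qquad c=\frac{\langle g_1,g_2\rangle}I,\qquad b=u_0-c,\qquad \tau^2=\|g_1\|^2-c^2I.$$
Since $g_2=1$ on $[0,u_0]$, we have $0\le c\le u_0$. With $T=\xi+cS$, the target is $\varphi(0)=T+bS$.

The posterior density of $(S,T)$ is proportional to
$$\exp\{S\,Z(g_1-cg_2)\}\,\exp\{T\,Z(g_2)-IT^2/2\}.\tag{A.14}$$
So $S$ and $T$ are independent given $Z$. The variable $T$ is conditionally normal, with mean $\hat T=Z(g_2)/I$ and variance $1/I$. The conditional variance of $S$ is $\mathrm{sech}^2\Lambda$, where $\Lambda=Z(g_1-cg_2)$. Using $\langle g_1-cg_2,g_2\rangle=c/v$, we find
$$\Lambda\,|\,S\sim N(S\tau^2,\tau^2),\qquad T-\hat T=\frac{\xi/v-\|g_2\|N}I,\tag{A.15}$$
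where $N$ is standard normal and independent of $(S,\xi)$.

We now condition the prior on the event
$$\mathcal G=\{|T|\le A+c\}=\{-A-2c\le S\xi\le A\}.$$
On $\mathcal G$, condition (A.12) holds. This is clear for $u\le u_0$. For $u>u_0$,
$$S\{\varphi(0)-\varphi(u)\}=u_0+S\xi\{1-g_2(u)\},\qquad 0\le1-g_2(u)\le\min\{1,(u-u_0)/A\}.$$
The first expression therefore lies between $u_0-2c-(u-u_0)\ge-u$ and $u$.

The event $\mathcal G$ contains $\{|\xi|\le3\sqrt v\}$. So, with $q=\Pr(\mathcal G^c)$,
$$\frac q{1-q}\le0.0028,\qquad \mathbb E(\xi^2|\mathcal G)\ge0.97\,v.$$
Since $\mathcal G$ involves only $T$, the posterior (A.14) remains a product. The Bayes risk is thus
$$\mathbb E\{\mathrm{Var}(T|Z,\mathcal G)\,|\,\mathcal G\}+b^2\,\mathbb E(\mathrm{sech}^2\Lambda\,|\,\mathcal G).$$

By (A.15), the second expectation is at least
$$\frac{\psi(\tau^2)-q}{1-q}\ge1.0028\,\psi(\tau^2)-0.0028.$$
For the first expectation, (A.15) gives
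$$\mathbb E\{(T-\hat T)^2|\mathcal G\}\ge\frac{0.97/v+\|g_2\|^2}{I^2}=\frac1I-\frac{0.27}{A^2I^2}.$$
From this we must subtract the mean, given $\mathcal G$, of
$$\{\mathbb E(T-\hat T|Z,\mathcal G)\}^2=\frac{\mathrm{Cov}(T,1_{\mathcal G}|Z)^2}{\Pr(\mathcal G|Z)^2}\le\frac{\Pr(\mathcal G^c|Z)}{I\Pr(\mathcal G|Z)}.$$
That mean is at most $q/\{(1-q)I\}$. Altogether, the Bayes risk is at least
$$\frac{0.9972}I-\frac{0.27}{A^2I^2}+b^2\{1.0028\,\psi(\tau^2)-0.0028\}.\tag{A.16}$$

All the quantities are explicit. Since $Ag_2+g_1=(u_0+A-u)_+$, formula (A.11) gives
$$\langle g_1,g_2\rangle=\frac{d+4}d\,u_0^{d/2+1},\qquad \|g_1\|^2=\frac4d\,u_0^{d/2+2},$$
$$A^2I=9+\frac4d(u_0+A)^{d/2+2}-\|g_1\|^2-2A\langle g_1,g_2\rangle.$$
Table 1 evaluates (A.16), using (A.13) with $a=3/5$.

Table 1. *Parameters of the prior. The last three columns are lower bounds.*

| $d$ | $\sqrt{u_0}$ | $\sqrt{u_0+A}$ | $I$ | $\tau^2$ | $b^2$ | $\psi(\tau^2)$ | (A.16) | Ratio to $d/(d+4)$ |
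|---|---|---|---|---|---|---|---|---|
| 1 | 0.85 | 1.85 | 10.6068 | 0.88589 | 0.18749 | 0.4867 | 0.1846 | 0.923 |
| 2 | 0.90 | 1.70 | 11.1003 | 0.71386 | 0.40028 | 0.5515 | 0.3095 | 0.928 |
| 3 | 0.94 | 1.70 | 13.9047 | 0.65374 | 0.57828 | 0.5762 | 0.4038 | 0.942 |
| 4 | 0.96 | 1.60 | 17.1730 | 0.57867 | 0.68963 | 0.6085 | 0.4765 | 0.953 |

This proves (i) for $d\le4$, and the row $d=3$ proves (ii). The efficiency statements follow from $0.923>0.96^2$ and $0.942>0.97^2$. $\square$
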